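# The Price of Keys: Tight Bounds for Private SQL Counts under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SQL systems such as FLEX calibrate noise to the effect of one row. Integrity constraints tie rows together, so an adversary who knows the schema can learn more about a row than the privacy parameter suggests. Johnson, Near and Song left open how to account tractably for constraints such as primary key uniqueness.

This paper answers that question for keys and functional dependencies with nonempty left-hand sides. We consider adversaries whose beliefs are independent across rows apart from the constraints, and who give total odds at most $\Lambda\ge1$ to the rows that conflict with any one row. A polynomial-time test places every schema in one of five classes. In four of them it suffices to divide the privacy budget by a constant times $1$, $\sqrt\Lambda$, $\Lambda$ or $\Lambda e^{\Lambda/4}$.

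For $\epsilon+2\delta\le1/4$, we prove that every mechanism loses the same factor in accuracy on some join-free count. In the fifth class, which includes tables whose constraints are three unique columns, some count requires error $\Omega(n)$ on $n$ rows once $\Lambda$ exceeds a large absolute constant.

## 1 Introduction

Elastic sensitivity and the FLEX system [15] provide differential privacy for SQL counts with equijoins. Later work reduced the noise to a constant factor of what differential privacy requires in a neighborhood of each database [6]. These results compare two databases that differ in one row. They limit what an adversary learns about a row when the adversary regards the rows as independent.

Real schemas rule out independence. If a column is unique, the presence of one row excludes others, whose absence makes room for still others. Citing Kifer and Machanavajjhala [16], Johnson et al. note that such constraints can leak data, and they propose a tractable treatment as future work [15, Section 6].

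This paper determines how far the guarantee can be extended in that direction. We measure an adversary by its *load* $\Lambda$, the largest total odds that it assigns to the rows conflicting with one row. We then define the *constraint factor* $\rho$ of a schema, shown in Table 1.

**Table 1: The five classes of schemas, for load $\Lambda\ge1$.**

| Class | Typical constraints | Constraint factor $\rho$ |
|---|---|---|
| I | at most one key | $1$ |
| II | two keys | $\sqrt\Lambda$ |
| III | $A\to B$ on $(A,B,C)$ | $\Lambda$ |
| IV | $A\to B,\ B\to A$ on $(A,B,C)$ | $\Lambda e^{\Lambda/4}$ |
| V | three keys; or $A\to B,\ B\to C$ | error $\Omega(n)$ at a large constant load |

**Contributions.** For functional dependencies with nonempty left-hand sides, we make three contributions.

1. We prove that in classes I–IV, for $\epsilon\le1$, any differentially private mechanism gives $(\epsilon,\delta)$ protection at load $\Lambda$ once its budget is divided by $O(\rho)$ (Theorem 1). The class is computed from the schema in polynomial time.
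2. We prove matching lower bounds for $\epsilon+2\delta\le1/4$ (Theorem 2). Every mechanism with this protection has error $\Omega(\rho/(\epsilon+\delta))$ on some join-free count. In class V the error is $\Omega(n)$ at load $10^{11}$.
3. We obtain a dichotomy for adversaries of unrestricted load, in the same range of $\epsilon$ and $\delta$ (Corollary 1). A single key costs at most a factor of two in $\epsilon$. Every schema outside class I forces error $\Omega(n)$ on some count.

Section 2 states our requirements and reviews existing approaches. Section 3 defines the constraint factor and proves that it suffices. Section 4 proves that it is necessary. Section 5 applies the results to FLEX, and Section 6 covers related work.

## 2 Requirements for Privacy under Constraints

We ask three things of a method that accounts for constraints.

- **Requirement 1: Protection against informed adversaries.** The output must reveal little about any row to an adversary who knows that the constraints hold.
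- **Requirement 2: Tractability.** The correction must be efficiently computable from the schema and usable with an existing mechanism.
- **Requirement 3: Tightness.** No other method should achieve the same protection with asymptotically less worst-case error.

### 2.1 Existing Approaches

**Induced neighbors.** Kifer and Machanavajjhala [16] redefine neighboring databases to respect the constraints, and Blowfish [13] develops this idea. Computing the resulting sensitivity is hard in general. We instead use the semantic formulation of Pufferfish [17], in which an independent prior is conditioned on the constraints.

**The Wasserstein mechanism.** Song et al. [21] give a mechanism for general Pufferfish policies. Its noise scale is a supremum over all permitted priors, which must be evaluated separately for each family of priors.

**Inferential privacy.** The closest work is by Ghosh and Kleinberg [10]. They bound what a differentially private mechanism reveals under positively affiliated or weakly dependent priors, and they exhibit a phase transition for Ising priors. Keys create hard negative correlations, which fall outside both conditions.

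To our knowledge, no earlier work gives matching bounds even for a table with two keys.

## 3 The Constraint Factor

### 3.1 Motivation

Suppose the adversary learns that row $r$ is present. With one key, this displaces at most one rival row. With two keys, the displaced row frees its other key value. That admits a third row, which displaces a fourth, and so on along a path. With three keys the chain branches and can reach the whole table. The noise must hide the entire chain, and the constraint factor measures its size.

### 3.2 Background

A table is a finite set of rows over a nonempty attribute set $\mathcal A$ with infinite domains. Let $\Sigma$ be a set of functional dependencies. A key $Y$ is the dependency $Y\to\mathcal A$. We write $\mathrm{cl}(Y)$ for the set of attributes determined by $Y$, and call $Y$ *closed* if $\mathrm{cl}(Y)=Y$. Throughout, left-hand sides are nonempty, so $\emptyset$ is closed.

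Two rows *conflict* if together they violate $\Sigma$. This happens exactly when the set of attributes on which they agree is not closed. A table is *valid* if it has no conflicting pair.

Distributions $P$ and $P'$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for all events $S$.

**Definition 1 (Differential privacy [7]).** A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if $\mathcal K(x)$ and $\mathcal K(y)$ are $(\epsilon,\delta)$-close whenever the valid tables $x$ and $y$ differ by the insertion of one row.

**Definition 2 (Prior and load).** A *prior* consists of a valid table $x_0$ of known rows, a finite set $U$ of other rows that do not conflict with $x_0$, and a weight $w_r>0$ for each *candidate* $r\in U$. It generates the table $X=x_0\cup I$, where a valid set $I\subseteq U$ is drawn with probability proportional to $w(I)=\prod_{r\in I}w_r$. Its *load* is

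$$\max_{r\in U}\ \sum_{s\in U:\ s\text{ conflicts with }r} w_s .$$

Equivalently, each candidate is present independently with odds $w_r$, and the result is conditioned on $\Sigma$. For example, if each candidate has odds at most 1 and at most $d$ rivals, the load is at most $d$. The load limits neither the table size nor the number of known rows. Conditioning on the presence or absence of a candidate gives another prior, with no larger load.

**Definition 3 (Inferential privacy).** A mechanism $\mathcal K$ is *$(\epsilon,\delta)$-private at load $\Lambda$* if, for every prior of load at most $\Lambda$ and every candidate $r$, the distributions of $\mathcal K(X)$ given $r\in X$ and given $r\notin X$ are $(\epsilon,\delta)$-close.

### 3.3 Definition of the Constraint Factor

For $B\subseteq\mathcal A$, let $\mathrm{Min}(B)$ be the family of inclusion-minimal non-closed sets containing $B$. We often use the following immediate fact:

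$$\text{a superset of }B\text{ that contains no member of }\mathrm{Min}(B)\text{ is closed.}\tag{1}$$

Start with $B=\emptyset$ and repeat:

1. If $\mathrm{Min}(B)$ is empty, *succeed*.
2. If it has one member, replace $B$ by the closure of that member. This is a *single step*.
3. If it has exactly two members and their closures are equal, replace $B$ by that closure. This is a *double step*.
4. Otherwise, *fail*.

A step is *full* if the new set is $\mathcal A$, and *partial* otherwise. A full step is always the last one.

**Definition 4 (Classes and constraint factor).** The class of $\Sigma$ is the first of the following that applies:

- class V if the procedure fails;
- class IV if it takes a partial double step;
- class III if it takes a partial single step;
- class II if it takes a full double step;
- class I otherwise.

In classes I–IV, the constraint factor $\rho$ is given by Table 1.

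Thus class I consists of the sets equivalent to at most one key, and class II of those equivalent to two incomparable keys.

**Running time.** If $Y\supseteq B$ is not closed, then some dependency $L\to R$ in $\Sigma$ has $L\subseteq Y$ and $R\not\subseteq Y$. In that case $B\cup L$ is not closed either. So every member of $\mathrm{Min}(B)$ is one of the at most $|\Sigma|$ sets $B\cup L$. Each step enlarges $B$, so the procedure takes polynomial time.

**Origin of the steps.** The procedure regroups the simplifications that Livshits, Kimelfeld and Roy [19] introduced for computing optimal repairs. A single step combines their common-lhs and consensus rules, and a double step also uses their lhs-marriage rule. Our proofs do not depend on their results.

### 3.4 Example: Drivers and Trips

Consider `drivers(id, license, email, city)`. With the single key `id`, the procedure takes one full single step, giving class I. Declaring `license` unique makes the step double, giving class II. Declaring `email` unique as well puts three sets in $\mathrm{Min}(\emptyset)$, giving class V.

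The table `visits(rider, zip, city)` with `zip → city` is in class III. The table `shifts(driver, plate, day)`, in which drivers and plates determine each other, is in class IV. The table `trips(id, zip, city)` with key `id` and `zip → city` is in class V, because `id` and `zip` have different closures.

### 3.5 The Constraint Factor is Sufficient

Call a positive function $f$ on valid sets *$\eta$-Lipschitz* if inserting one row changes $\ln f$ by at most $\eta$. We use the same term for functions on matchings, with edges in place of rows.

We need four lemmas. The first describes one step of the procedure.

**Lemma 1.** *Consider a step from $B$ to $C$ and a set of rows that agree on $B$. Partition the rows into* blocks *by their values on $C$. Two rows in different blocks conflict if and only if they agree on some member of $\mathrm{Min}(B)$.*

*Proof.* If they agree on no member, they do not conflict, by (1). If they agree on a member, they conflict, since they differ on its closure $C$. ∎

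The members of $\mathrm{Min}(B)$ are subsets of $C$, so two blocks conflict either completely or not at all. For a double step with members $Y_1,Y_2$, we view each block as an edge from its $Y_1$-value to its $Y_2$-value in a bipartite multigraph. Two blocks then conflict exactly when they share an endpoint.

**Lemma 2.** *Let $J$ be a random valid subset of a set of rows of total weight at most $a$, drawn with probability proportional to $w(J)$. For $0\le\eta\le1$,*

$$\mathbb E\,e^{\eta|J|}\le e^{2a\eta}\qquad\text{and}\qquad \mathbb E\,e^{-\eta|J|}\ge e^{-2a\eta}.$$

*Given $J\ne\emptyset$, or given $r\in J$, the same bounds hold with $2a+1$ in place of $2a$.*

*Proof.* Let $Z_k$ be the sum of $w(J)$ over valid sets of size $k$. Each valid set of size $k+1$ arises in $k+1$ ways by adding a row, so $(k+1)Z_{k+1}\le aZ_k$. Hence both $g(t)=\sum_{k\ge0}Z_kt^k$ and $g(t)=\sum_{k\ge1}Z_kt^{k-1}$ satisfy $0\le g'\le ag$ for $t>0$.

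Since $|e^{\pm\eta}-1|\le2\eta$, we get $|\ln g(e^{\pm\eta})-\ln g(1)|\le2a\eta$. This proves the unconditional bounds and the bounds given $J\neq\emptyset$. Given $r\in J$, the set $J\setminus\{r\}$ is an unconditioned sample from the other rows compatible with $r$. ∎

For a multigraph $G$ with positive edge weights $W_b$, let $\langle F\rangle_G$ be the mean of $F$ over a matching $M$ drawn with probability proportional to $W(M)=\prod_{b\in M}W_b$.

The next proof uses Godsil's tree of paths [11]. The square-root rate is known from correlation decay for matchings [3, 5]. We need a version that allows an arbitrary Lipschitz function and some edges of unbounded weight.

**Lemma 3.** *Suppose each edge of $G$ is marked light or heavy, so that:*

- *the light edges at each vertex have total weight at most $D$;*
- *on a simple path, the $i$-th and $(i+2)$-th edges are never both heavy.*

*If $F$ is $\theta$-Lipschitz with $\theta\le1$, then for every vertex $v$,*

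$$\bigl|\ln\langle F\rangle_G-\ln\langle F\rangle_{G-v}\bigr|\le\theta\,(4\sqrt D+2).$$

*Proof.* For an induced subgraph $H$, let $Z_F(H)=\sum_M W(M)F(M)$, summed over the matchings of $H$. Let $p_F(H,u)=Z_F(H-u)/Z_F(H)$. The quantity to bound equals $|\ln p_F(G,v)-\ln p_1(G,v)|$, where $1$ is the constant function.

Split the matchings of $H$ by the edge that covers $u$, if there is one. Removing that edge changes $\ln F$ by at most $\theta$. Therefore

$$\frac1{p_F(H,u)}=1+\sum_{b=uu'}W_b\,e^{\tau(H,b)}\,p_F(H-u,u'),\qquad|\tau(H,b)|\le\theta .$$

For the constant function, the same identity holds with $\tau=0$.

**Interpolation.** Unrolling the recursion from $(G,v)$ gives a finite tree whose nodes are the simple paths starting at $v$. For a node $\gamma$ with last edge $b$, let $\tau_\gamma$ be the corresponding exponent. For $s\in[0,1]$, define

$$W_\gamma=W_be^{s\tau_\gamma},\qquad p_\gamma=\Bigl(1+\sum_{\kappa\text{ child of }\gamma}W_\kappa p_\kappa\Bigr)^{-1}.$$

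The value at the root is $p_1(G,v)$ when $s=0$ and $p_F(G,v)$ when $s=1$.

Fix $s$ and consider a random walk from the root. At $\gamma$ it stops with probability $p_\gamma$, and it moves to the child $\kappa$ with probability $\pi_\kappa=p_\gamma W_\kappa p_\kappa$. Differentiating the recursion gives

$$\frac{d}{ds}\ln p_\gamma=-\sum_\kappa\pi_\kappa\Bigl(\tau_\kappa+\frac d{ds}\ln p_\kappa\Bigr).$$

By induction from the leaves, the derivative at the root has absolute value at most $\theta$ times the expected number of moves.

**Length of the walk.** At node $\gamma$, let $\ell_\gamma=\sum_{\kappa\text{ light}}\pi_\kappa$ be the probability of a light move. Let $\sigma_\gamma=\sum_{\kappa\text{ light}}\pi_\kappa p_\kappa$ be the probability of a light move followed at once by a stop. The light children have total weight at most $e^\theta D\le4D$. By Cauchy–Schwarz, $\ell_\gamma^2\le4D\,p_\gamma\sigma_\gamma$, and so

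$$\ell_\gamma\le\sqrt D\,(p_\gamma+\sigma_\gamma).$$

Multiply by the probability of visiting $\gamma$ and sum over $\gamma$. The walk stops exactly once, so the terms $p_\gamma$ contribute 1 and the terms $\sigma_\gamma$ contribute at most 1. The expected number of light moves is thus at most $2\sqrt D$.

Every heavy move other than the last two moves is followed, two moves later, by a light one. So the expected number of moves is at most $4\sqrt D+2$. Integrating over $s$ completes the proof. ∎

**Lemma 4.** *Let $\Sigma$ be in one of classes I–IV, and let $I$ be drawn from a prior of load at most $\Lambda$, where $\Lambda\ge1$. If $f$ is $\eta$-Lipschitz with $\eta\le1/(64\rho)$, then for every candidate $r$,*

$$\left|\ln\frac{\mathbb E[f(I)\mid r\in I]}{\mathbb E[f(I)\mid r\notin I]}\right|\le64\rho\,\eta .$$

*In class I the bound is $2\eta$, for every $\eta$ and every load.*

*Proof.* Call the left side the *leak*. Suppose the candidates split into two parts with no conflict between them. The parts are then independent, so we may average $f$ over the part without $r$ and discard that part. This preserves the leak and the Lipschitz property.

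Follow the steps of the procedure, maintaining that all remaining candidates agree on $B$. If the block of $r$ conflicts with no other block, discard the other blocks and go to the next step. If we reach $\mathrm{Min}(B)=\emptyset$, no conflicts remain, and the leak is at most $\eta$.

Otherwise, stop at the first step where the block of $r$ conflicts with another block. Keep only the blocks connected to it through conflicts. Let $a_b$ be the total weight of the rows in block $b$. The load bound gives

$$\sum_{b'\text{ conflicts with }b}a_{b'}\le\Lambda\qquad\text{for every block }b.\tag{2}$$

Every remaining block conflicts with another, so every $a_b\le\Lambda$. Hence pairwise conflicting blocks have total weight at most $2\Lambda$.

**Case 1: single step.** The remaining blocks conflict pairwise. If the step is full, the blocks are single rows, so $|I|\le1$ and the leak is at most $2\eta$.

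If the step is partial, compare both conditional means with $f(\emptyset)$, using Lemma 2 with $a=2\Lambda$. The leak is at most $(8\Lambda+1)\eta\le9\Lambda\eta$.

**Case 2: double step.** Let $u,v$ be the endpoints of the block of $r$. Let $G$ be the multigraph of blocks after deleting the row $r$, dropping its block if it becomes empty. Give block $b$ the weight $W_b=\sum w(J)$, summed over its nonempty valid subsets.

Given $r\notin I$, the occupied blocks form a random matching $M$ of $G$ with these weights. Given $M$, the contents of the occupied blocks are independent. Let $F(M)$ be the conditional mean of $f$, so that $\mathbb E[f\mid r\notin I]=\langle F\rangle_G$.

The function $F$ is $\theta$-Lipschitz, with $\theta=\eta$ for a full step and, by Lemma 2, $\theta=3\Lambda\eta$ for a partial step. In both cases $\theta\le1$.

Given $r\in I$, the other blocks are distributed as in $G-u-v$, independently of the contents of the block of $r$. By the same bounds, $\mathbb E[f\mid r\in I]$ is within a factor $e^\theta$ of $\langle F\rangle_{G-u-v}$. Two applications of Lemma 3 bound the leak by $\theta(8\sqrt D+5)$. It remains to choose the marking and $D$.

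**Subcase 2a: full step.** Here $W_b=a_b$. Mark every edge light and take $D=2\Lambda$. The leak is at most $17\sqrt\Lambda\,\eta$.

**Subcase 2b: partial step.** Mark $b$ heavy if $a_b>\Lambda/2$. The $i$-th and $(i+2)$-th edges of a path both conflict with the edge between them, so by (2) they are not both heavy. For a light edge, convexity gives

$$W_b\le e^{a_b}-1\le(2a_b/\Lambda)\,e^{\Lambda/2}.$$

So we may take $D=4e^{\Lambda/2}$. The leak is at most $3\Lambda\eta\,(16e^{\Lambda/4}+5)\le63\Lambda e^{\Lambda/4}\eta$.

In each class, every step that can occur gives a leak of at most $64\rho\eta$. In class I only a full single step can occur, and that case used no bound on $\eta$ or the load. ∎

**Main theorem.** We now apply Lemma 4 to the output probabilities of a mechanism.

**Theorem 1.** *Let $\Sigma$ be in one of classes I–IV, and let $\Lambda\ge1$, $0<\epsilon\le1$ and $\delta\ge0$. Every $\bigl(\frac{\epsilon}{64\rho},\frac{\delta}{128\rho}\bigr)$-differentially private mechanism is $(\epsilon,\delta)$-private at load $\Lambda$. In class I, $(\epsilon/2,\delta/4)$-differential privacy suffices at every load.*

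*Proof.* Assume $\delta>0$; the case $\delta=0$ follows by taking a limit. Let $(\eta,\delta_0)$ be the differential privacy parameters, and put $c=\delta_0/\eta=\delta/(2\epsilon)$. For a prior and an event $S$, define

$$f(I)=\Pr[\mathcal K(x_0\cup I)\in S]+c.$$

Since $\delta_0+c\le e^\eta c$, this function is $\eta$-Lipschitz. Lemma 4 gives

$$\Pr[\mathcal K(X)\in S\mid r\in X]\le e^\epsilon\Pr[\mathcal K(X)\in S\mid r\notin X]+(e^\epsilon-1)c,$$

and the same with the two conditions exchanged. Finally, $(e^\epsilon-1)c\le\delta$. ∎

## 4 The Constraint Factor is Necessary

Our lower bounds use *join-free counts* $q(x)=|x\cap P|$, where $P$ is a fixed finite set of rows selected by a `WHERE` clause. The *error* of $\mathcal K$ on $x$ is $\mathbb E|\mathcal K(x)-q(x)|$. The mechanism is arbitrary and may be designed for $q$.

### 4.1 From Gadgets to Error

A *gadget of height $h$* consists of a prior with no known rows, a candidate $r$, and a set $P\subseteq U$ such that $Q=|X\cap P|$ satisfies

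$$\mathbb E[\min(Q,h)\mid E_1]-\mathbb E[Q\mid E_0]\ge h/4 .$$

Here $E_0$ and $E_1$ are the events $r\in X$ and $r\notin X$, in either order.

**Lemma 5.** *Suppose there is a gadget of height $h$ and load at most $\Lambda$. Let $t\ge1$ be an integer with $t(\epsilon+2\delta)\le1/4$. Then there is a join-free count for which every mechanism that is $(\epsilon,\delta)$-private at load $\Lambda$ has error at least $th/16$ on some valid table with at most $t|U|$ rows.*

*Proof.* Take $t$ copies of the gadget on disjoint sets of values. Rows in different copies do not conflict, because $\emptyset$ is closed. Let $q$ count the rows in the copies of $P$. Let $X_i$ be the table conditioned on $E_1$ in the first $i$ copies and on $E_0$ in the rest.

The tables $X_{i-1}$ and $X_i$ are the two conditionings of one prior of load at most $\Lambda$. Their outputs are therefore $(\epsilon,\delta)$-close. Adding the closeness inequalities for an event and its complement bounds their total variation distance by

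$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta .$$

So $\mathcal K(X_0)$ and $\mathcal K(X_t)$ are at distance at most $1/8$.

Let $\phi$ clip a number to $[0,th]$. Then $\mathbb E\phi(\mathcal K(X_t))-\mathbb E\phi(\mathcal K(X_0))\le th/8$. The gadget condition gives $\mathbb E\phi(q(X_t))-\mathbb E\phi(q(X_0))\ge th/4$. Clipping does not increase distances, so the mean errors on $X_0$ and $X_t$ sum to at least $th/8$. ∎

### 4.2 Gadgets for Classes I–IV

**Lemma 6.** *For $\Sigma$ in classes I–IV and $\Lambda\ge1$, there is a gadget of load at most $\Lambda$ and height $\Omega(\rho)$. The implied constant is absolute.*

*Proof.* **Case I.** A single candidate $r$ with $P=\{r\}$ has height 1. This gadget exists in every class.

**Case III.** Take a partial single step with member $Y$ and closure $C\ne\mathcal A$. Let $P$ consist of $\lfloor\Lambda\rfloor$ rows that pairwise agree exactly on $C$. Let $r$ agree with each of them exactly on $Y$. Give all rows weight 1.

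The only conflicts are between $r$ and the rows of $P$. If $r$ is present, $Q=0$. Otherwise $Q$ has mean $|P|/2$. So the height is $\lfloor\Lambda\rfloor$.

**Cases II and IV.** Take a double step with members $Y_1,Y_2$ and closure $C$, choosing a partial one in class IV. We build blocks $0,1,\dots,2m-1$. A row in block $i$ has the following values.

| Attributes | Value |
|---|---|
| $Y_1\cap Y_2$ | $0$ |
| $Y_1\setminus Y_2$ | $\lfloor i/2\rfloor$ |
| $Y_2\setminus Y_1$ | $\lceil i/2\rceil$ |
| the rest of $C$ | $i$ |
| outside $C$ | unique to the row |

Rows in one block agree exactly on $C$. Rows in consecutive blocks agree exactly on $Y_1$ or on $Y_2$. All other pairs agree exactly on $Y_1\cap Y_2$, which is closed by (1). So the blocks conflict like the edges of a path.

Block 0 is the single row $r$, of weight $\Lambda/2$. Every other block has $g$ rows of weight $\Lambda/(2g)$, where $g=1$ in class II and $g=\lceil\Lambda^2\rceil$ in class IV. The load is at most $\Lambda$. Let $P$ be the union of blocks $2,4,\dots,2m-2$.

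The occupied blocks form a random matching in which each edge other than block 0 has weight $W=(1+\Lambda/(2g))^g-1$. Let $\mu\ge1$ be the mean size of such a block when it is occupied. This size is a binomial variable of mean at most $\mu$, conditioned to be positive. Its second moment is thus at most $\mu(1+\mu)$, and its variance is at most $\mu^2$.

In class II, $W=\Lambda/2$ and $\mu=1$. In class IV, $W\ge e^{\Lambda/2-1/8}-1$ and $\mu\ge\Lambda/3$.

Set $m=\lfloor\sqrt W/10\rfloor$ and $h=m\mu$. If $m<100$, then $\Lambda$ is bounded by an absolute constant, and the gadget of height 1 suffices. Otherwise $h=\Omega(\rho)$, and we verify the gadget condition.

Given $r\notin X$, the available edges form a path on $2m$ vertices. Given $r\in X$, they form a path on $2m-1$ vertices. The numbers of matchings with $i$ edges fewer than the maximum are, respectively,

$$\binom{m+i}{2i}\le\frac{(2m)^{2i}}{(2i)!}\qquad\text{and}\qquad\binom{m+i}{2i+1}\le m\,\frac{(2m)^{2i}}{(2i)!},$$

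with equality at $i=0$. In both cases the matching fails to be maximum with probability at most $\cosh(2m/\sqrt W)-1<0.03$.

If $r$ is absent, the unique maximum matching uses only odd blocks. Hence $\mathbb E[Q\mid r\notin X]\le0.03h$.

If $r$ is present, the $m$ maximum matchings use $0,1,\dots,m-1$ of the blocks in $P$. Hence $\mathbb E[Q\mid r\in X]\ge0.97(m-1)\mu/2\ge0.48h$. Moreover, $Q$ is stochastically dominated by a sum of $m$ independent block sizes, which has mean $h$ and standard deviation at most $h/10$. Truncating $Q$ at $h$ therefore lowers its mean by at most $0.1h$.

The gap is at least $(0.48-0.1-0.03)h>h/4$. ∎

### 4.3 Gadgets for Class V

For a simple 3-regular bipartite graph $G$, let $G^*$ be obtained by replacing each edge with a path of five edges. We call these paths *segments*.

**Lemma 7.** *If $\Sigma$ is in class V, then every such $G^*$ is the conflict graph of a set of rows.*

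*Proof.* Let $B$ be the set at which the procedure fails. Properly color the edges of $G$ with three colors, which is possible by König's theorem.

We label the edges of $G^*$ with attribute sets and create one row per vertex. An attribute that lies in every label is constant. For any other attribute $A$, the value of a vertex is its connected component in the subgraph of edges whose labels contain $A$.

**Case 1: $\mathrm{Min}(B)$ has three distinct members $Y_1,Y_2,Y_3$.** Label a segment of color $i$ with $Y_i,Y_j,Y_k,Y_j,Y_i$, where $\{i,j,k\}=\{1,2,3\}$. Adjacent edges then have different labels.

Rows that agree only on $Y_1\cap Y_2\cap Y_3$ do not conflict, by (1). Suppose two rows also agree on another attribute. They are joined by a path whose labels all contain it. This path contains no whole segment, so its length is at most 8.

The girth of $G^*$ is at least 20, so the two rows are joined by only one path that short. They therefore agree exactly on the intersection of its labels. For a single edge, this is a non-closed set $Y_i$. For a longer path, it lies between $B$ and some $Y_i\cap Y_j$ with $i\ne j$, and it is closed by (1).

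**Case 2: $\mathrm{Min}(B)=\{Y,Y'\}$, with different closures.** Name the two sets so that $Y'\not\subseteq C=\mathrm{cl}(Y)$. Label segments of colors 1 and 2 with $Y,Y',Y,Y',Y$. Label segments of color 3 with $Y',Y,Y',Y,Y'$.

The $Y'$-edges form a perfect matching. The $Y$-edges form isolated edges and two-edge paths centered at the vertices of $G$. Call the two ends of such a path *twins*. Before assigning values, join each pair of twins by an auxiliary edge labeled $C$.

An attribute of $Y'\setminus C$ shows that rows agree on $Y'$ only along $Y'$-edges. An attribute of $Y\setminus Y'$ shows that rows agree on $Y$ only along $Y$-edges or between twins. By (1), no other pair conflicts. We check these three kinds of pairs.

- The ends of a $Y'$-edge lie in different components of the graph of $Y$-edges and auxiliary edges. They agree exactly on $Y'$, so they conflict.
- Twins agree on $C$. An attribute outside $C$ is shared only along $Y'$-edges. So twins agree exactly on $C$ and do not conflict.
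- For the ends of a $Y$-edge, choose $A\in C\setminus Y$. Each component for $A$ lies within one $Y'$-edge, or within a pair of twins together with their $Y'$-neighbors. No such set contains both ends of a $Y$-edge. So the ends agree on $Y$ and differ on $A$, and they conflict.

In both cases no pair agrees on all of $\mathcal A$, so the rows are distinct. ∎

We use one external result, a consequence of Friedman's theorem [9]. For every sufficiently large even $k$, there is a simple 3-regular graph on $k$ vertices whose adjacency eigenvalues, apart from one equal to 3, lie in $[-2.9,2.9]$.

The next proof is a Peierls-type argument. The effect it exploits, that random independent sets in sparse bipartite graphs can concentrate on one side, is familiar from Dyer, Frieze and Jerrum [8].

**Lemma 8.** *Let $\Sigma$ be in class V. For every sufficiently large even $k$, there is a gadget with $14k$ candidates, height $h=7k$, and load below $10^{11}$.*

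*Proof.* Let $G$ be the bipartite double cover of the graph above. Its second largest eigenvalue is at most 2.9. By the standard spectral bound, every set $T_0$ of at most half its vertices has at least $|T_0|/20$ outgoing edges.

The graph $G^*$ is connected and bipartite, with $15k$ edges and sides $L,R$ of size $h$. The side-swapping automorphism of the double cover extends to an automorphism that exchanges $L$ and $R$.

Realize $G^*$ by Lemma 7 and give each row weight $\lambda=3100^3$. The load is $3\lambda<10^{11}$, and the valid sets are the independent sets of $G^*$.

**Expansion.** Suppose a vertex set $T$ of $G^*$ has $z$ outgoing edges. We claim that

$$\min(|T|,\,2h-|T|)\le264z.\tag{3}$$

Replacing $T$ by its complement if needed, assume that $T_0=T\cap V(G)$ has at most half the vertices of $G$. Then $|T_0|\le20z$. Every other vertex of $T$ is interior to a segment that touches $T_0$ or contains an outgoing edge. Hence $|T|\le13|T_0|+4z\le264z$.

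**Imbalance.** For an independent set $I$, let $z(I)$ count the edges with no endpoint in $I$. Let $\Delta=|I\cap L|-|I\cap R|$. The set $T=(I\cap L)\cup(R\setminus I)$ has size $h+\Delta$, and its outgoing edges are exactly those counted by $z(I)$. By (3),

$$|\Delta|\ge h-264\,z(I).$$

Assign the numbers $\frac13,\frac23,\frac13,\frac23,\frac13$ to the edges of each segment. They sum to 1 at every vertex, so the edges missed by $I$ carry a total of $h-|I|$. Thus $h-|I|\ge z(I)/3$. The independent sets $L$ and $R$ each have weight $\lambda^h$, so $I$ has probability at most $\frac12\lambda^{-z(I)/3}$.

The missed edges determine $T$ up to complement, and $T$ determines $I$. Summing over all sets of edges gives

$$\mathbb E\,e^{z(I)}\le(1+e/3100)^{15k}.$$

By Jensen's inequality, $264\,\mathbb E z(I)\le264\cdot15ke/3100<h/2$. Therefore $\mathbb E|\Delta|\ge h/2$.

**Choosing the row.** Let $P=L$, so that $Q=|I\cap L|\le h$. By symmetry, $\mathbb E\Delta=0$ and $\operatorname{Var}\Delta\le4\operatorname{Var}Q$. Hence $\operatorname{Var}Q\ge h^2/16$. On the other hand,

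$$\operatorname{Var}Q=\sum_{r\in L}\Pr[r\in I]\,\Pr[r\notin I]\,\bigl(\mathbb E[Q\mid r\in I]-\mathbb E[Q\mid r\notin I]\bigr).$$

There are $h$ terms, and each product of probabilities is at most $1/4$. So some $r$ has a difference of at least $h/4$. ∎

### 4.4 The Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $\epsilon>0$, $\delta\ge0$ and $\epsilon+2\delta\le1/4$.*

*(a) Let $\Sigma$ be in one of classes I–IV and let $\Lambda\ge1$. There is a join-free count for which every mechanism that is $(\epsilon,\delta)$-private at load $\Lambda$ has error at least $c\rho/(\epsilon+\delta)$ on some valid table.*

*(b) Let $\Sigma$ be in class V and let $n$ be sufficiently large. There is a join-free count for which every mechanism that is $(\epsilon,\delta)$-private at load $10^{11}$ has error at least $n/33$ on some valid table with at most $n$ rows.*

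*Proof.* For (a), apply Lemma 5 to the gadget of Lemma 6, with $t=\lfloor1/(4(\epsilon+2\delta))\rfloor$. For (b), apply it with $t=1$ to the gadget of Lemma 8, for the largest even $k$ with $14k\le n$. The error is at least $7k/16\ge(n-28)/32$. ∎

Always answering 0 has error at most $n$, so part (b) is tight up to a constant.

**Corollary 1.** *Let $\epsilon,\delta$ be as in Theorem 2, and require $(\epsilon,\delta)$-privacy at every load. In class I, every join-free count can be answered with error $2/\epsilon$. In every other class, for all large $n$, some join-free count requires error $\Omega(n)$ on tables with at most $n$ rows.*

*Proof.* In class I, apply Theorem 1 to Laplace noise of scale $2/\epsilon$. Class V is Theorem 2(b).

In class III, the gadget of Lemma 6 has height $|U|-1$. In classes II and IV, use the path gadget with $g=1$, which has height $|U|/2$. Choose $\Lambda$ so that $|U|\in\{n-1,n\}$, and apply Lemma 5 with $t=1$. ∎

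## 5 Using the Constraint Factor with FLEX

A deployment chooses a load $\Lambda$, classifies each private table once, and runs its mechanism with the budget from Theorem 1. FLEX defines neighbors by replacing a row. This covers insertion and deletion if tables are padded with null rows that match no predicate.

**Multiple tables.** Functional dependencies act within one table. If the priors of different tables are independent, we can fix the other tables, apply Theorem 1 to the table containing $r$, and average. Queries with joins are therefore protected by using the largest constraint factor among their tables, provided that none is in class V.

**Multiple queries.** Theorem 1 applies to the joint output of a workload. Any composition theorem for differential privacy can be used within the reduced budget.

**Accuracy.** On a join-free count, FLEX with parameter $\eta$ adds Laplace noise of scale $2/\eta$. With $\eta=\epsilon/(64\rho)$, its error is $128\rho/\epsilon$. When $\delta\le\epsilon$ and $\epsilon+2\delta\le1/4$, Theorem 2 shows that no mechanism improves on this by more than a constant factor in the worst case.

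### 5.1 Discussion of Limitations

**The adversary.** The load is an assumption about the adversary and cannot be measured from the data. Corollary 1 shows that, outside class I, accurate answers to all counts require some restriction on the priors. Correlations that do not come from $\Sigma$, including those caused by foreign keys, are outside our model.

**Individual queries.** The lower bounds concern the worst count for a schema, and particular queries may need less noise. For joins, a smaller budget also changes FLEX's smoothing, and we do not claim that the resulting noise is optimal.

**Constants.** We have not optimized the constants. In particular, we do not determine the smallest load at which a class V schema forces linear error.

## 6 Related Work

Dong and Yi [6] show that elastic sensitivity is not worst-case optimal and give a neighborhood-optimal mechanism for full conjunctive queries. Arapinis et al. [1] use dependencies to bound the sensitivity of counting queries. PrivateSQL [18] and DP4SQL [4] define privacy policies over schemas with foreign keys. These works calibrate noise to a chosen neighbor relation, whereas we bound the inference that the constraints allow.

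Our privacy definition is an instance of Pufferfish [17], whose composition properties are studied by Bai et al. [2]. The view of a private release as a perturbation of a spin system is due to Ghosh and Kleinberg [10].

Gribkoff, Van den Broeck and Suciu [12] study the most probable table under independent rows conditioned on functional dependencies. Livshits et al. [19] settle its complexity through their dichotomy for optimal subset repairs. Our results show that their simplifications also govern an information-theoretic question, and that the simplifiable schemas have four different rates.

The recursion for random matchings goes back to Heilmann and Lieb [14]. Lemma 3 builds on the correlation decay analysis of Bayati et al. [3] and the total influence bound of Chen, Liu and Vigoda [5]. Mossel, Weitz and Wormald [20] give a much sharper analysis of the imbalance in Lemma 8 for random regular bipartite graphs. We use subdivided graphs because Lemma 7 realizes them under every class V schema.

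## 7 Conclusion

This paper determines the worst-case cost of extending private SQL counts to adversaries who hold independent beliefs conditioned on keys and functional dependencies. A single key costs at most a factor of two, and a second key costs the square root of the adversary's load. With three keys and a sufficiently large constant load, some counts need error proportional to the table size. A polynomial-time test gives the rate for every set of dependencies with nonempty left-hand sides.

## References

[1] M. Arapinis, D. Figueira, and M. Gaboardi. Sensitivity of counting queries. ICALP, 2016.

[2] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[3] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali. Simple deterministic approximation algorithms for counting matchings. STOC, 2007.

[4] A. Cascio, K. Tong, D. Kifer, Z. Ding, and D. Zhang. DP4SQL: Differentially private SQL with flexible privacy policies. arXiv:2606.07883, 2026.

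[5] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. STOC, 2021.

[6] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. PODS, 2022.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[8] M. Dyer, A. Frieze, and M. Jerrum. On counting independent sets in sparse graphs. *SIAM Journal on Computing*, 2002.

[9] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

[10] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS, 2017.

[11] C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, 1981.

[12] E. Gribkoff, G. Van den Broeck, and D. Suciu. The most probable database problem. BUDA, 2014.

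[13] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. SIGMOD, 2014.

[14] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 1972.

[15] N. Johnson, J. P. Near, and D. Song. Towards practical differential privacy for SQL queries. *PVLDB* 11(5), 2018. arXiv:1706.09479.

[16] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. SIGMOD, 2011.

[17] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 2014.

[18] I. Kotsogiannis, Y. Tao, X. He, M. Fanaeepour, A. Machanavajjhala, M. Hay, and G. Miklau. PrivateSQL: A differentially private SQL query engine. *PVLDB*, 2019.

[19] E. Livshits, B. Kimelfeld, and S. Roy. Computing optimal repairs for functional dependencies. PODS, 2018.

[20] E. Mossel, D. Weitz, and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probability Theory and Related Fields*, 2009.

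[21] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.
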